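\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[round]{natbib}
\usepackage[bookmarks=false]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{problem}{Problem}

\newenvironment{proof}{\par\noindent\textit{Proof:} }{\hfill$\square$\par\medskip}

\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\rr}{rr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Taylor Lyapunov Networks of Fixed Depth\\ Can Need Superpolynomial Width on Compact Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

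\begin{document}
\maketitle

\begin{abstract}
We ask how large a neural Lyapunov function must be to certify a given fraction of the maximal region of attraction inside a compact computational domain. Taylor Lyapunov networks are universal for this task at a fixed depth, but universality gives no bound on their width. We study the quadratic system $\dot x=\Omega x-\gamma x$, $\dot\Omega=-\gamma\Omega$, with $\Omega$ skew-symmetric of order $2m$. It has dimension $n=m(2m+1)$, and the squared norm is a global Lyapunov function. On the unit $p$-ball with $p\geq n^2$, for large $m$ and sufficiently weak damping $\gamma$, we prove two bounds. First, a network of any fixed depth $L$ and of width at most $\exp((\ln n)^{1+2^{-L-5}})$ certifies at most a fraction $0.8^m$ of the volume of the maximal region. Second, a $\tanh$ Taylor Lyapunov network of depth $O(\ln n)$ and polynomial width certifies at least a fraction $1-1/m$. The first bound needs no complexity-theoretic hypothesis and no restriction on the weights. It holds for every $C^1$ activation definable in an o-minimal expansion of the real exponential field, including $\tanh$, softplus and GELU. The threshold on $\gamma$ comes from a compactness argument and is not explicit.
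\end{abstract}

\section{Introduction}

A neural Lyapunov function is useful when a network of moderate size certifies a large part of the region of attraction (RoA). The network is trained and checked on a bounded computational domain, so the most it can certify is the set of states that converge without leaving this domain. \citet{barreau} describe that set by a Zubov equation. They approximate it with Taylor Lyapunov networks, which add a neural remainder of cubic order to a quadratic form. Their approximation theorem keeps the depth fixed and lets the width grow, and their experiments report the \emph{coverage}, that is, the certified fraction of the volume of the set. This raises two questions.

First, can the theorem be made quantitative, with a width polynomial in the dimension for a prescribed coverage? A favorable case is a system with a global quadratic Lyapunov function, like the ten-dimensional example of \citet{barreau}. The quadratic term of the network then proves stability on its own, and the remainder only has to account for the shape of the domain.

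Second, universality already holds with one hidden layer. Are there systems for which no fixed number of layers is efficient, although a deeper network is?

We study both questions on a matrix version of the first numerical example of \citet{barreau}. When the damping is weak, the computational domain alone forces superpolynomial width at every fixed depth, while logarithmic depth and polynomial width suffice.

\subsection{Related works}

\textit{Approximation of Lyapunov functions.}
Neural approximations of maximal Lyapunov functions are developed in \citet{liu2025}, \citet{barreau} and \citet{liu2026}. The last work replaces the Hurwitz linearization by a stable homogeneous leading part. Sizes polynomial in the dimension are available under small-gain or separability assumptions \citep{grune,sperl}. These results concern the representation of some Lyapunov function, not the coverage of the maximal RoA in a domain.

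\textit{Lower bounds for certificates.}
Polynomial Lyapunov functions may fail to exist \citep{akp,liufitz}, and switched linear systems admit no uniform bound on the complexity of several classes of certificates \citep{ahmadijungers}. The closest quantitative result is due to \citet{zhao}. In fixed dimension, they prove that the degree of a polynomial or rational Lyapunov function on a ball may have to be exponential in the ratio of the Lipschitz constant to the decay rate. Their proof counts zeros, and the obstruction disappears for systems without overshoot. Our system has no overshoot, our certificates are neural networks, and our bound grows with the dimension.

\textit{Depth separations and algebraic complexity.}
Depth is known to help in approximating prescribed functions \citep{eldan,telgarsky,safran,ren}, although separations between larger constant depths at inverse-polynomial accuracy face barriers from Boolean complexity \citep{vardi}. In our problem no function is prescribed, but a differential inequality must hold exactly. This allows us to use algebraic complexity instead. The rank measure and the hard polynomial of Section~\ref{sec:rank} are those of \citet{lst}. That their bound survives limits was observed by \citet{andrews}, and our treatment of implicit functions follows an idea of \citet{chou}. Taylor coefficients were used to bound the size of shallow networks by \citet{lin}, and the hardness of polynomial invariants of group actions was studied by \citet{garg}.

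\subsection{Contributions}

We know of no earlier unconditional lower bound for neural Lyapunov functions that is superpolynomial in the dimension at every fixed depth, on systems for which deeper networks of polynomial size succeed. We obtain one for the system, domains and activations named in the abstract, in high dimension and for sufficiently weak damping. There are three steps.

First, we show that a shallow network of quasi-polynomial width can only use a few spectral moments of $x$ in the limit of vanishing damping (Proposition~\ref{prop:saturation}). The main new tool is a perturbation of $\Omega$ that extracts a hard polynomial from any invariant hypersurface depending on more moments. Second, we prove that an invariant set described by few moments fills an exponentially small part of the maximal RoA. This bounds the coverage by $0.8^m$ (Theorem~\ref{thm:lower}). Third, we construct a Taylor Lyapunov network of logarithmic depth and polynomial width with coverage at least $1-1/m$ (Theorem~\ref{thm:upper}). Its size does not depend on the damping, so weak damping is not in itself an obstacle to small certificates.

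\subsection{Organization and notation}

Section~\ref{sec:prelim} collects definitions and Section~\ref{sec:problem} introduces the system. Section~\ref{sec:sets} studies its invariant sets, Section~\ref{sec:lower} proves the lower bound, and Section~\ref{sec:upper} constructs the deep network. Section~\ref{sec:conclusion} discusses the limitations.

We write $\|\cdot\|$ for the Euclidean norm, $e_i$ for the coordinate vectors, $\partial_v$ for the derivative along $v$, and $\vol$ for the Lebesgue measure. The product $u\cdot v=\sum_j u_jv_j$ is bilinear, also for complex vectors. The interior, closure and boundary of $S$ are $S^\circ$, $\bar S$ and $\partial S$. The symbol $m_0$ denotes a sufficiently large absolute constant.

\section{Preliminaries}
\label{sec:prelim}

Let $f$ be a smooth vector field on $\R^n$ with $f(0)=0$ and $Df(0)$ Hurwitz. The computational domain is $\D=\{\xi\mid\|\xi\|_p\leq1\}$ with $1<p<\infty$. Its exit set $\Gamma$ consists of the points of $\partial\D$ at which $f$ does not point strictly inward. The \emph{maximal RoA in $\D$}, denoted $\mathcal R^*_\D$, consists of the states whose trajectories stay in $\D^\circ$ and tend to the origin. The next two definitions are from \citet{barreau}.

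\begin{definition}
A $C^1$ function $V$ is a \textbf{Lyapunov function on $\D$} if it is positive definite on $\D$, if $\nabla V\cdot f<0$ at every nonzero point of $\D$ where $V<1$, and if $V\geq1$ on $\Gamma$. Its \textbf{coverage} is
\[
\cov(V)=\frac{\vol\{\xi\in\D^\circ\mid V(\xi)<1\}}{\vol\mathcal R^*_\D}.
\]
\end{definition}

For $0<\rho\leq1$, the set $\{V<\rho\}\cap\D^\circ$ is forward invariant and lies in $\mathcal R^*_\D$. Indeed, $V$ decreases along a trajectory starting there, and a first contact with $\partial\D$ could only occur on $\Gamma$.

\begin{definition}
A \textbf{Taylor Lyapunov network} of depth $L$ and width $N$ is a function
\[
V(\xi)=\tfrac12\xi^\top P\xi+\sum_{|\alpha|=3}\hat R_\alpha(\xi)\,\xi^\alpha .
\]
Here $P\succ0$, $Df(0)^\top P+PDf(0)\prec0$, and the $\hat R_\alpha$ are the outputs of a multilayer perceptron with $L$ hidden layers of $N$ neurons, activation $\psi$, and an affine output layer.
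\end{definition}

If $\sigma_1,\dots,\sigma_N$ are the neurons of the last hidden layer, such a network has the form
\begin{equation}\label{eq:net}
V=c_0+\sum_{j=1}^N c_j\sigma_j,\qquad c_0,\dots,c_N\text{ polynomials of degree at most }3.
\end{equation}
Our lower bound holds for all functions of this form, and so for ordinary perceptrons as well. The weights are arbitrary real numbers. We only restrict the activation.

\begin{assumption}\label{ass:tame}
The activation $\psi:\R\to\R$ is $C^1$ and definable in an o-minimal expansion of the real exponential field.
\end{assumption}

This covers $\tanh$, the logistic function, softplus, SiLU, GELU, $\arctan$ and $C^1$ splines with finitely many knots \citep{speissegger}. It excludes the sine. From now on, ``definable'' refers to this structure. We use the following facts, valid for every integer $r\geq1$.

\begin{enumerate}
\item[(T1)] A definable function of one variable is $C^r$ outside a finite set. A nonempty definable set $X\subseteq\R^n$ is a finite union of connected definable $C^r$ submanifolds, and $\dim(\bar X\setminus X)<\dim X$. Suppose that $\dim X\leq n-1$. Then the points of $X$ near which $X$ is not a $C^r$ hypersurface form a definable set of dimension at most $n-2$. Moreover, $X$ meets all but finitely many level sets of a definable real function in dimension at most $n-2$ \citep{vdd}.
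\item[(T2)] A Hausdorff limit of compact sets from one definable family is definable \citep{lion}.
\item[(T3)] Consider a definable family of nonempty subsets of $[-1,1]^n$ of dimension at most $n-1$. There is an integer $J$ such that each member is the union of the images of $J$ maps $(0,1)^{n-1}\to\R^n$ of class $C^r$, whose derivatives up to order $r$ are bounded uniformly over the family \citep{pilawilkie}.
\end{enumerate}

\section{Problem statement}
\label{sec:problem}

\subsection{A matrix version of a planar example}

The first example of \citet{barreau} is the system $\dot x_1=-x_1+x_1x_2$, $\dot x_2=-x_2$ of \citet{akp}. We replace $x_1$ by a vector $x\in\R^{2m}$ and $x_2$ by a skew-symmetric matrix $\Omega$. The state $\xi=(x,\Omega)$ has the $n=m(2m+1)$ coordinates $x_i$ and $\Omega_{ij}$, $i<j$. For $\gamma>0$, we consider
\begin{equation}\label{eq:system}
\left\{\begin{array}{l}\dot x=\Omega x-\gamma x,\\ \dot\Omega=-\gamma\Omega,\end{array}\right.
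\qquad\text{on }\D=\{\|\xi\|_p\leq1\},\quad n^2\leq p<\infty .
\end{equation}
The linearization is $-\gamma$ times the identity, and $\frac{d}{dt}\|\xi\|^2=-2\gamma\|\xi\|^2$. The flow is
\[
\pi_\gamma(\xi,t)=e^{-\gamma t}\Big(\exp\big(\tfrac{1-e^{-\gamma t}}{\gamma}\Omega\big)x,\ \Omega\Big),
\]
and it tends to $\pi_0(\xi,t)=(e^{t\Omega}x,\Omega)$ as $\gamma\to0$. As in the experiments of \citet{barreau}, the domain is close to a cube: with $\tau=n^{-1/p}$, we have $[-\tau,\tau]^n\subseteq\D\subseteq[-1,1]^n$ and $\tau^n\geq n^{-1/n}\geq\frac12$.

\begin{remark}
Rescaling the state by $1/\gamma$ and time by $\gamma$ turns \eqref{eq:system} into the fixed system $\dot x=-x+\Omega x$, $\dot\Omega=-\Omega$ on the domain $\gamma^{-1}\D$. Weak damping is thus the same as a large computational domain.
\end{remark}

We call $\Omega$ \emph{simple} if its eigenvalues are $\pm\ii\lambda_j$ with $0<\lambda_1<\dots<\lambda_m$. We call it \emph{nonresonant} if, in addition, the $\lambda_j$ are rationally independent. Almost every $\Omega$ is nonresonant. For simple $\Omega$, let $\Pi_j$ be the orthogonal projector onto its $j$-th invariant plane. The independent rotations of these planes form a torus, whose Lie algebra is spanned by the odd powers of $\Omega$. By Kronecker's theorem, $\{e^{t\Omega}\}_{t\geq0}$ is dense in this torus when $\Omega$ is nonresonant.

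The torus orbits are labeled by the \emph{actions} $I_j=\|\Pi_jx\|^2$. The maximum of $|x_i|$ over an orbit is
\[
\phi_i(\xi)=\sum_{j=1}^m a_{ij}\sqrt{I_j},\qquad a_{ij}=\|\Pi_je_i\| ,
\]
and $|x_i|\leq\phi_i\leq\|x\|$. Define
\begin{align*}
K&=\{\xi\mid\Omega\text{ is simple, all }|\Omega_{ij}|<1,\text{ and all }\phi_i(\xi)<1\},\\
K_\Omega&=\{I\in(0,\infty)^m\mid \textstyle\sum_j a_{ij}\sqrt{I_j}\leq1\text{ for }i=1,\dots,2m\}.
\end{align*}
The map $x\mapsto I$ sends the Lebesgue measure to a constant multiple of the Lebesgue measure, and the constant does not depend on $\Omega$. Volumes of torus-invariant sets can therefore be compared in the actions. The set $K$ plays the role of the maximal RoA for weak damping.

\begin{lemma}\label{lem:K}
For every $\gamma>0$, we have $\vol\mathcal R^*_\D\geq\frac12\vol K$. Moreover, $\limsup_{\gamma\to0}\vol\mathcal R^*_\D\leq\vol K$.
\end{lemma}

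\begin{proof}
Along a trajectory, each $\phi_i$ and each $\Omega_{ij}$ is multiplied by $e^{-\gamma t}$. A trajectory starting in $\tau K$ thus stays in $(-\tau,\tau)^n\subseteq\D^\circ$, which gives the first claim. For almost every $\xi\in[-1,1]^n\setminus K$, the matrix $\Omega$ is nonresonant and some $\phi_i(\xi)$ exceeds $1$. Then $\pi_0(\xi,t)\notin[-1,1]^n$ for some $t\geq0$, so $\xi\notin\mathcal R^*_\D$ for all small $\gamma$. Dominated convergence gives the second claim.
\end{proof}

\subsection{Problem formulation}

If $p$ were equal to $2$, the domain would be invariant and $\|\xi\|^2$ would have coverage one. Any difficulty in \eqref{eq:system} is therefore due to the shape of $\D$. We want to measure this difficulty uniformly in the damping.

\begin{problem}\label{pb:shallow}
Decide whether networks of fixed depth and of width polynomial in $n$ can reach a fixed positive coverage for \eqref{eq:system}, for all $m$ and all small $\gamma$.
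\end{problem}

\begin{problem}\label{pb:deep}
Decide the same question when the depth may grow with $n$.
\end{problem}

Sections~\ref{sec:sets} and~\ref{sec:lower} answer Problem~\ref{pb:shallow} negatively. Section~\ref{sec:upper} answers Problem~\ref{pb:deep} positively.

\section{Invariant sets on the computational domain}
\label{sec:sets}

\subsection{The limit of vanishing damping}

As $\gamma\to0$, the weights of the networks may diverge, and the Lyapunov functions need not have a smooth limit. We therefore take limits of their sublevel sets. Definability ensures that pieces of the boundaries converge together with their derivatives.

\begin{proposition}\label{prop:limit}
Let $r\geq2$ and $\gamma_\nu\to0$. Let $S_\nu\subseteq\D$ be nonempty open sets from one definable family, with $S_\nu$ forward invariant under $\pi_{\gamma_\nu}$. After passing to a subsequence, there is a compact definable set $T\subseteq\D$, equal to the closure of its interior, with the following properties.
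\begin{enumerate}
\item[i)] $\vol S_\nu\to\vol T$.
\item[ii)] $T$ is invariant under $(x,\Omega)\mapsto(e^{t\Omega^l}x,\Omega)$ for all $t\in\R$ and all odd $l\geq1$.
\item[iii)] $\partial T=\M\cup Z$, where $\M$ is a $C^r$ hypersurface, open in $\partial T$, and $Z$ is definable with $\dim Z\leq n-2$.
\item[iv)] For each $\xi_0$ in a dense subset of $\M$ and each $v$ transversal to $\M$ at $\xi_0$, there are a ball $\mathcal U$ centered at $\xi_0$ and functions $F_\nu\to F$ in $C^r(\mathcal U)$ such that, for large $\nu$,
\[
\partial_vF_\nu=\partial_vF=1,\qquad F(\xi_0)=0,\qquad\{F_\nu=0\}\subseteq\partial S_\nu,\qquad\{F=0\}\subseteq\M .
\]
\end{enumerate}
\end{proposition}

\begin{proof}
\textit{Construction of $T$:} Apply (T3) with order $r+1$ to the sets $\partial S_\nu$. We obtain maps $\chi_{\nu,1},\dots,\chi_{\nu,J}$, which extend to the closed cube. By the Arzel\`a--Ascoli theorem, we may assume that $\chi_{\nu,j}\to\chi_j$ in $C^r([0,1]^{n-1})$. The union $\Sigma$ of the images of the $\chi_j$ is the Hausdorff limit of $\partial S_\nu$. It has volume zero and is definable by (T2), so $\dim\Sigma\leq n-1$.

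Choose a point in each of the finitely many components of $\R^n\setminus\Sigma$. Along a subsequence, its membership in $S_\nu$ does not depend on $\nu$. Let $S$ be the union of the components whose point lies in $S_\nu$. A compact connected subset of a component misses $\partial S_\nu$ for large $\nu$. Hence $S_\nu$ eventually coincides with $S$ on each compact subset of $\R^n\setminus\Sigma$. The set $T=\bar S\subseteq S\cup\Sigma$ satisfies \textit{i)}.

\textit{Invariance:} Let $\xi\in S$ and $t\geq0$. For large $\nu$, the points $\pi_{\gamma_\nu}(\xi,t)$ lie in $S_\nu$, so their limit $\pi_0(\xi,t)$ lies in $S\cup\Sigma$. The set $\pi_0(S,t)$ is open and $\Sigma$ is nowhere dense, so $\pi_0(T,t)\subseteq T$. Kronecker's theorem now shows that $T$ contains the torus orbit of each of its points with nonresonant $\Omega$. These points are dense in $T$, and \textit{ii)} follows by continuity.

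\textit{The boundary:} We have $\partial T\subseteq\Sigma$. Let $\M$ be the set of points of $\partial T$ near which $\Sigma$ is a $C^r$ hypersurface and coincides with $\partial T$. Any other point of $\partial T$ is a point where $\Sigma$ is not such a hypersurface, or belongs to $\bar X\setminus X$ with $X=\Sigma\setminus\partial T$. Thus (T1) gives \textit{iii)}.

Under $\chi_j$, the boundary of the cube and the points where $\chi_j$ is not an immersion have images of $(n-1)$-dimensional measure zero. Hence a dense set of points of $\M$ has the form $\xi_0=\chi_j(s_0)$, with $s_0$ interior and $\chi_j$ an immersion at $s_0$. The map $(s,t)\mapsto\chi_j(s)+tv$ is a local diffeomorphism at $(s_0,0)$. For large $\nu$, the maps $(s,t)\mapsto\chi_{\nu,j}(s)+tv$ then have local inverses on a common small ball $\mathcal U$, and these inverses converge in $C^r$. Their last components $F_\nu$ and the limit $F$ satisfy \textit{iv)}.
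\end{proof}

By \textit{ii)}, for simple $\Omega$ the slice of $T$ at $\Omega$ is a union of torus orbits. We denote by $T_\Omega$ the set of their actions that lie in $(0,\infty)^m$. Since $T\subseteq[-1,1]^n$, we have $T_\Omega\subseteq K_\Omega$.

\subsection{Sets described by few moments}

Some invariants of the torus are cheap to compute. For instance, $\|\Omega^lx\|^2=\sum_j\lambda_j^{2l}I_j$ takes few layers when $l$ is small. We now show that sets built from such moments are much smaller than $K_\Omega$.

\begin{definition}
For simple $\Omega$, let $A$ be the $k\times m$ matrix with entries $\lambda_j^l$, $0\leq l<k$. A \textbf{fiber} is a nonempty set of the form $\{I\in(0,\infty)^m\mid AI=c\}$. A set is \textbf{$k$-saturated} if it is a union of fibers.
\end{definition}

\begin{lemma}\label{lem:volume}
Let $m\geq m_0$, $1\leq k\leq\ln m$, and let $\Omega$ be simple. Every measurable $k$-saturated subset of $K_\Omega$ has volume at most $0.79^m\vol K_\Omega$.
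\end{lemma}

The proof is given in Appendix~\ref{app:volume}. The constant comes from $\pi/4<0.79$, which is the squared mean of the square root of a standard exponential variable.

\section{A lower bound at fixed depth}
\label{sec:lower}

It remains to prove that shallow networks only produce saturated limits. In this section $m\geq m_0$, Assumption~\ref{ass:tame} is in force, and the size of the network is restricted as follows.

\begin{assumption}\label{ass:size}
The depth and width satisfy $1\leq L\leq\frac12\log_2\ln\ln n$ and $N\leq\exp\big((\ln n)^{1+2^{-L-5}}\big)$.
\end{assumption}

By adding idle neurons, we take $N$ to be the largest integer allowed, so that $N\geq n$. Let $b=\lfloor\frac13\log_2m\rfloor$, let $k$ be the largest odd integer with $5k^2\leq b$, and put
\[
\vartheta=\tfrac14k^{2^{-L-3}},\qquad\varepsilon=2^{-b\vartheta/4},\qquad C=(k(k+1))^k .
\]
For $m\geq m_0$, we have $3\leq k\leq\ln m$, $(2k+1)km^{2/3}\leq m$, $\vartheta\geq1$, and
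\begin{equation}\label{eq:budget}
2(k+1)\,C^{L+3}N^L\varepsilon<2^{-b}.
\end{equation}
To check the last two claims, let $\kappa=(\ln n)^{2^{-L-5}}$. Assumption~\ref{ass:size} gives $\kappa\geq\exp(\sqrt{\ln\ln n}/32)$, so $\kappa/L\to\infty$ uniformly in $L$. Since $b$ and $k^2$ are of order $\ln n$, the number $\vartheta$ is at least of order $\kappa^2$, and $\ln(1/\varepsilon)$ is at least of order $\kappa^2\ln n$. The logarithms of all the other factors in \eqref{eq:budget} are $O(L\kappa\ln n)$.

\subsection{The rank of Taylor coefficients}
\label{sec:rank}

This subsection restates the method of \citet{lst} in a form suited to smooth functions. We include the short proofs.

Define integers $w_1,\dots,w_k$ by $w_a=b$ if $w_1+\dots+w_{a-1}\leq0$, and $w_a=-\lfloor\sqrt2\,b\rfloor$ otherwise. All partial sums have modulus at most $2b$. Let $X_a$ be a block of variables indexed by the binary strings of length $|w_a|$. Let $\mathcal A$ be the algebra of complex polynomials in these variables, in which any product of two variables from the same block is set to zero. Monomials of degree above $k$ vanish in $\mathcal A$.

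For $g\in\mathcal A$ and nonempty $B\subseteq\{1,\dots,k\}$, let $g_B$ be the part of $g$ whose monomials use exactly the blocks in $B$. Arrange its coefficients in a matrix. The rows are indexed by the choices of variables in the blocks with $w_a>0$, and the columns by the choices in the blocks with $w_a<0$. The \emph{relative rank} $\rr(g_B)$ is the rank of this matrix divided by the square root of its number of entries. It is subadditive, and it is multiplicative for products on disjoint sets of blocks.

Suppose that $B$ contains $i$ positive and $j$ negative blocks. Since $|i^2-2j^2|\geq1$, we have $|i-\sqrt2j|\geq1/(\sqrt2|B|)$. With $5k^2\leq b$, this gives $|\sum_{a\in B}w_a|\geq b/(\sqrt2|B|)-|B|\geq b/(2|B|)$. The rank is at most the smaller side of the matrix, so
\begin{equation}\label{eq:imbalance}
\rr(g_B)\leq2^{-\frac12|\sum_{a\in B}w_a|}\leq2^{-b/(4|B|)}\leq1 .
\end{equation}

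Put $d_\ell=(4\vartheta)^{2^\ell}/\vartheta$, so that $d_0=4$, $d_{\ell+1}=\vartheta d_\ell^2$ and $d_{L+3}\leq k$. For $0\leq\ell\leq L+3$, define
\[
\mu_\ell(g)=\max_{|B|\geq d_\ell}\rr(g_B).
\]
The function $\mu_\ell$ is subadditive, lower semicontinuous, unchanged by nonzero scalar factors, and nonincreasing in $\ell$. It vanishes on polynomials of degree at most $3$.

\begin{lemma}\label{lem:compose}
Let $\Psi$ be a polynomial in $s\leq k+1$ variables and $g^1,\dots,g^s\in\mathcal A$. For $0\leq\ell\leq L+2$,
\[
\mu_{\ell+1}\big(\Psi(g^1,\dots,g^s)\big)\leq C\max\{\varepsilon,\mu_\ell(g^1),\dots,\mu_\ell(g^s)\}.
\]
\end{lemma}

\begin{proof}
Let $|B|\geq d_{\ell+1}$. The $B$-part of $\Psi(g^1,\dots,g^s)$ is a linear combination of products $g^{j_1}_{B_1}g^{j_2}_{B_2}\cdots$, where the $B_i$ partition $B$. There are at most $k^ks^k\leq C$ such products. If some $|B_i|\geq d_\ell$, the product has relative rank at most $\max_j\mu_\ell(g^j)$. Otherwise it has at least $\vartheta d_\ell$ factors. By \eqref{eq:imbalance}, each has relative rank at most $2^{-b/(4d_\ell)}$, so the product has relative rank at most $\varepsilon$.
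\end{proof}

\begin{lemma}\label{lem:hard}
There is a directed graph with layers $0,\dots,k$, with a single source in layer $0$, a single sink in layer $k$, and at most $(k-1)m^{2/3}$ inner vertices, that has the following properties. Each edge goes from a layer $a-1$ to the layer $a$ and is labeled by a linear form in $X_a$. The sum $Q$, over all paths from the source to the sink, of the product of the labels satisfies $\mu_{L+3}(Q)\geq2^{-b}$.
\end{lemma}

\begin{proof}
A monomial with one variable from each block defines two binary strings, by concatenating in order the indices from the positive blocks and from the negative blocks. Let $Q$ be the sum of the monomials for which one string is a prefix of the other. Every long string has exactly one short prefix and every short string has an extension, so the matrix of $Q$ has full rank. Thus $\rr(Q)=2^{-|w_1+\dots+w_k|/2}\geq2^{-b}$.

For $a<k$, let layer $a$ consist of the strings of length $|w_1+\dots+w_a|$. There are at most $4^b\leq m^{2/3}$ of them. A vertex records the unmatched end of the longer string after $a$ blocks. The next variable either creates a mismatch or determines the next vertex, which is the sink in the last step. Label each edge by the sum of the variables that cause this transition. The resulting path sum is $Q$.
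\end{proof}

We now apply these notions to functions of the state. Let $E$ be a skew-symmetric matrix of order $2m$ whose entries are complex linear forms in the variables. For a function $g$ of class $C^k$ near $\xi$, let $[g]_\xi\in\mathcal A$ be its Taylor polynomial of order $k$ at $\xi$, evaluated at the increment $(0,E)$. This operation respects sums and products. For $\psi$ of class $C^k$, the element $[\psi\circ g]_\xi$ is a polynomial in $[g]_\xi$.

If $g$ is $C^{k+j}$, then $[\partial_v^jg]_\xi$ is a limit of finite differences, each a linear combination of $j+1$ elements $[g]_{\xi'}$ with $\xi'$ close to $\xi$. Consequently,
\begin{equation}\label{eq:derivative}
\mu_\ell([g]_{\xi'})\leq c\ \text{ for all }\xi'\text{ near }\xi
\quad\Longrightarrow\quad
\mu_\ell([\partial_v^jg]_\xi)\leq(j+1)c .
\end{equation}

A point is \emph{regular} for a network if it has a neighborhood on which the input of each neuron is either constant or avoids the finite set where $\psi$ is not $C^{2k}$. The other points lie on the boundaries of finitely many definable sets, and so form a set of dimension at most $n-1$. A level $\rho\in(0,1)$ is \emph{admissible} for $V$ if the points of $\{V=\rho\}$ that are not regular form a set of dimension at most $n-2$. By (T1), all but finitely many levels are admissible.

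\begin{lemma}\label{lem:network}
Let $V$ have the form \eqref{eq:net} and let $\xi$ be regular. Then $V$ is $C^{2k}$ near $\xi$, and $\mu_{L+1}([V]_\xi)\leq C^{L+1}N^L\varepsilon$ for every $E$. The same holds for the function $\|\cdot\|_p^p$ at every point.
\end{lemma}

\begin{proof}
Near $\xi$, each neuron is constant or is a $C^{2k}$ function of its input. The inputs of the first layer are affine, so they have $\mu_0=0$. By Lemma~\ref{lem:compose}, subadditivity and induction, a neuron of layer $\ell$ has $\mu_\ell\leq C^\ell N^{\ell-1}\varepsilon$. One more application to each product $c_j\sigma_j$ gives the bound for $V$. The function $\|\cdot\|_p^p$ is a sum of $n$ functions of one coordinate, which are $C^{2k}$ because $p>2k$. It therefore has $\mu_1\leq nC\varepsilon$, and $n\leq N$.
\end{proof}

\subsection{Embedding the hard polynomial in the dynamics}

The limit set is only known to be well behaved at a dense set of points, so we cannot choose a convenient base point such as $\Omega=0$. We must find $Q$ in the Taylor expansion of $\Omega^kx$ at an arbitrary simple matrix, with no terms of intermediate degree in the perturbation. We cancel those terms with a root of unity. The idea comes from the identity $(\Lambda+G)^k=\Lambda^k+G^k$ of \citet{potter}, valid when $G\Lambda=\omega\Lambda G$ and $\omega$ is a primitive $k$-th root of unity. For a generic $\Lambda$, this relation forces $G=0$. It is enough, however, to impose it on a few short Krylov sequences.

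\begin{lemma}\label{lem:embed}
Let $\Lambda$ be a real diagonal matrix of order $m$ with distinct diagonal entries, and let $z\in\R^m$ have no zero entry. Let $h\in\R^m$ lie outside $\mathcal K=\operatorname{span}\{z,\Lambda z,\dots,\Lambda^{k-1}z\}$. Then there are $y,q\in\R^m$ with $h\cdot y\neq0$ and $h\cdot q\neq0$, and a matrix $G$ of complex linear forms in the variables, such that
\begin{align*}
(\Lambda+G)^kz&=\Lambda^kz+Qq, & (\Lambda+G)^ky&=\Lambda^ky,\\
(\Lambda+G^\top)^kz&=\Lambda^kz, & (\Lambda+G^\top)^ky&=\Lambda^ky .
\end{align*}
\end{lemma}

\begin{proof}
By the Vandermonde determinant, any set of $s+1$ indices is the exact support of a vector orthogonal to $z,\dots,\Lambda^{s-1}z$. For $s=k$, these vectors span $\mathcal K^\perp$, as one sees by fixing $k$ indices and varying the last one.

\textit{Choice of $y$ and $q$:} Suppose first that $h$ has more than $k+1$ nonzero entries. Take $q\in\mathcal K^\perp$ with a support of size $k+1$ and $h\cdot q\neq0$. Take $y=e_j$, where $j$ is outside this support and $h_j\neq0$. Suppose instead that $h$ has at most $k+1$ nonzero entries. Choose $k+1$ indices on which $h$ has exactly one nonzero entry. Let $q\in\mathcal K^\perp$ have this support, and let $y$ equal $z$ on these indices and vanish elsewhere.

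In both cases $h\cdot y\neq0$ and $h\cdot q\neq0$. Moreover, $y$ has at most $k+1$ nonzero entries, and $q$ is orthogonal to $\Lambda^lz$ and $\Lambda^ly$ for $l<k$.

\textit{Definition of $G$:} Assign to the inner vertices of the graph of Lemma~\ref{lem:hard} pairwise disjoint sets of $2k+1$ indices outside the support of $y$. Since $(2k+1)km^{2/3}\leq m$, we can do this and leave $k$ further indices unused. For an inner vertex $u$, let $g_u$ have the assigned support and be orthogonal to $\Lambda^lz$ for $l<2k$. Put $g_u=z$ at the source and $g_u=q$ at the sink.

Consider the vectors $\Lambda^lg_u$, with $u$ in a layer $a<k$ and $0\leq l<k-a$, together with the coordinate vectors on the support of $y$. They are linearly independent. Indeed, restricting a linear relation to the unused indices removes the terms of the source, and restricting it to each assigned set then removes the terms of that vertex. Let $\omega=e^{2\pi\ii/k}$, and let $\ell_{uu'}$ be the label of the edge $u\to u'$. Define
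\[
G\Lambda^lg_u=\omega^l\sum_{u\to u'}\ell_{uu'}\Lambda^lg_{u'}
\]
on the vectors $\Lambda^lg_u$ just listed. Set $G=0$ on a complement of their span that contains the coordinate vectors on the support of $y$.

\textit{The identities without $Q$:} We have $G\Lambda^ly=0$ for all $l$. The range of $G$ lies in the span of $q$ and of the vectors $\Lambda^lg_u$ with $u$ inner and $l<k$. All of these are orthogonal to $\Lambda^{l'}z$ and $\Lambda^{l'}y$ for $l'<k$, so $G^\top\Lambda^{l'}z=G^\top\Lambda^{l'}y=0$. Three of the four identities follow.

\textit{The identity with $Q$:} Let $Q_u$ be the path sum from the source to $u$, and let $\bar g_a=\sum_uQ_ug_u$, with $u$ ranging over layer $a$. Then $\bar g_0=z$, $\bar g_k=Qq$, and $G\Lambda^l\bar g_a=\omega^l\Lambda^l\bar g_{a+1}$ for $l<k-a$. Induction on $j\leq k$ gives
\[
(\Lambda+G)^jz=\sum_{a=0}^jc_{j,a}\Lambda^{j-a}\bar g_a,\qquad c_{j+1,a}=c_{j,a}+\omega^{j+1-a}c_{j,a-1},\qquad c_{j,0}=c_{j,j}=1 .
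\]
This is the recursion of the Gaussian binomial coefficients. For $0<a<k$, it yields $c_{k,a}=\prod_{i=1}^a\frac{1-\omega^{k+1-i}}{1-\omega^i}=0$. Only the terms $a=0$ and $a=k$ remain.
\end{proof}

\subsection{Lower bound theorem}

We can now combine the invariance of the limit set with the rank estimates.

\begin{proposition}\label{prop:saturation}
Let $\gamma_\nu\to0$, and let $V_\nu$ be a Lyapunov function on $\D$ for \eqref{eq:system} with $\gamma=\gamma_\nu$. Suppose that each $V_\nu$ has the form \eqref{eq:net}, with the same $\psi$, $L$ and $N$. Let $\rho_\nu$ be admissible for $V_\nu$. Let $T$ be given by Proposition~\ref{prop:limit} for $S_\nu=\{V_\nu<\rho_\nu\}\cap\D^\circ$ and $r=2k$. Then $T_\Omega$ is $k$-saturated for every simple $\Omega$.
\end{proposition}

\begin{proof}
The sets $S_\nu$ belong to one definable family, whose parameters are the weights, the coefficients of the $c_j$, and the level. Proposition~\ref{prop:limit} therefore applies.

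Let $\mathcal O$ be the open set of states with $\Omega$ simple and all $I_j>0$. At a point of $\M\cap\mathcal O$, put $z_j=\sqrt{I_j}$, $u_j=\Pi_jx/z_j$ and $\Lambda=\diag(\lambda_j)$. The torus orbit is tangent to $\M$, so the $x$-component of a unit normal has the form $\sum_jh_ju_j$. We claim that
\begin{equation}\label{eq:normal}
h\in\operatorname{span}\{z,\Lambda z,\dots,\Lambda^{k-1}z\}.
\end{equation}
This condition is closed in $\M\cap\mathcal O$. It is thus enough to prove it at a point $\xi_0=(x,\Omega)$ to which Proposition~\ref{prop:limit}\,\textit{iv)} applies. Suppose that it fails there, and take $y,q,G$ from Lemma~\ref{lem:embed}.

\textit{i) The perturbation.} The vectors $u_j$ and $\Omega u_j/\lambda_j$ form an orthonormal basis. Represent a vector with coordinates $(\alpha,\alpha')$ in this basis by $(\zeta^+,\zeta^-)=(\alpha+\ii\alpha',\alpha-\ii\alpha')$. Then $\Omega$ acts as $\diag(\ii\Lambda,-\ii\Lambda)$, the vector $x$ is $(z,z)$, and the scalar product is $\frac12(\zeta^+\cdot\tilde\zeta^-+\zeta^-\cdot\tilde\zeta^+)$. The map $E=\diag(\ii G,-\ii G^\top)$ is skew for this product, so its matrix in the original coordinates is skew-symmetric.

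Let $v$ be the real vector represented by $(y,y)$, and let $\tilde q$ be the complex vector represented by $(\ii^kq,0)$. Lemma~\ref{lem:embed} gives
\begin{equation}\label{eq:power}
(\Omega+E)^kx=\Omega^kx+Q\tilde q,\qquad(\Omega+E)^kv=\Omega^kv .
\end{equation}
We regard vectors of $\R^{2m}$ as directions in the state space with zero $\Omega$-component. The products of $v$ and $\tilde q$ with the normal are $h\cdot y$ and $\frac12\ii^kh\cdot q$, and both are nonzero. Hence $v$ is transversal to $\M$, and we obtain functions $F_\nu\to F$ from Proposition~\ref{prop:limit}\,\textit{iv)}. Since $\nabla F(\xi_0)$ is a nonzero normal, $\nabla_xF(\xi_0)\cdot\tilde q\neq0$.

\textit{ii) The boundary computes $Q$.} For real $\Omega'$ near $\Omega$, the point $(x-F(x,\Omega')v,\Omega')$ lies in $\{F=0\}\subseteq\M$. Since $k$ is odd, the field $(x',\Omega')\mapsto(\Omega'^kx',0)$ is tangent to $\M$. The gradient of $F$ is constant along $v$, so
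\[
\nabla_xF(x,\Omega')\cdot\big(\Omega'^kx-F(x,\Omega')\,\Omega'^kv\big)=0 .
\]
The Taylor polynomial of order $k$ of the left-hand side in $\Omega'-\Omega$ is therefore zero. We may substitute $E$ in this polynomial. With \eqref{eq:power}, we obtain in $\mathcal A$
\begin{equation}\label{eq:identity}
\big(\nabla_xF(\xi_0)\cdot\tilde q\big)\,Q=[F]_{\xi_0}\,[\partial_{\Omega^kv}F]_{\xi_0}-[\partial_{\Omega^kx}F]_{\xi_0}.
\end{equation}
Here $\Omega^kv$ and $\Omega^kx$ are fixed real directions. We also used that $Q$ has degree $k$, so its product with any variable vanishes in $\mathcal A$.

\textit{iii) The boundary has small rank.} For large $\nu$, the hypersurface $\{F_\nu=0\}$ contains the point $\xi_0-F_\nu(\xi_0)v$, which tends to $\xi_0$. It lies in $\partial S_\nu\subseteq\partial\D\cup\{V_\nu=\rho_\nu\}$. A small piece of it either lies in $\partial\D$, or has a relatively open part in $\D^\circ\cap\{V_\nu=\rho_\nu\}$. In the second case, that part contains a regular point because $\rho_\nu$ is admissible.

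We can thus choose $\xi_\nu\to\xi_0$ with $F_\nu(\xi_\nu)=0$, near which $\{F_\nu=0\}$ lies in a level set $\{\tilde V=c\}$ of a function satisfying the bound of Lemma~\ref{lem:network}. This function is $\|\cdot\|_p^p$ or $V_\nu$. Its gradient does not vanish on the hypersurface, in the second case by the strict Lyapunov inequality. The gradient is parallel to $\nabla F_\nu$, so $\partial_v\tilde V\neq0$ there.

For $\xi$ near $\xi_\nu$, we have $\tilde V(\xi-F_\nu(\xi)v)=c$. At any point $\xi'$ near $\xi_\nu$ with $F_\nu(\xi')=0$, Taylor's formula gives
\[
\sum_{j=0}^k\frac{(-[F_\nu]_{\xi'})^j}{j!}\,[\partial_v^j\tilde V]_{\xi'}=c .
\]
The element $[F_\nu]_{\xi'}$ has no constant term, and $[\partial_v\tilde V]_{\xi'}$ has a nonzero one. By the formal implicit function theorem, $[F_\nu]_{\xi'}$ is a power series in the nonconstant parts of the $k+1$ elements $[\partial_v^j\tilde V]_{\xi'}$. These parts are nilpotent, so the series is a polynomial. Lemmas~\ref{lem:compose} and~\ref{lem:network}, together with \eqref{eq:derivative}, yield
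\[
\mu_{L+2}([F_\nu]_{\xi'})\leq(k+1)C^{L+2}N^L\varepsilon .
\]
A translation along $v$ only adds a constant to $F_\nu$, so this bound holds at all $\xi'$ near $\xi_\nu$. By \eqref{eq:derivative}, twice the bound holds for every first directional derivative of $F_\nu$ at $\xi_\nu$. Since $F_\nu\to F$ in $C^{2k}$ and $\mu_{L+2}$ is lower semicontinuous, the three elements on the right-hand side of \eqref{eq:identity} have $\mu_{L+2}\leq2(k+1)C^{L+2}N^L\varepsilon$.

Applying Lemma~\ref{lem:compose} to \eqref{eq:identity} gives $\mu_{L+3}(Q)\leq2(k+1)C^{L+3}N^L\varepsilon$. By \eqref{eq:budget}, this contradicts Lemma~\ref{lem:hard}. Hence \eqref{eq:normal} holds on $\M\cap\mathcal O$.

\textit{iv) Moving along the fibers.} Fix $\theta^0\in\R^m$, and let $\theta(\Omega)$ be its orthogonal projection onto $\ker A$. Consider the smooth field
\[
Y(\xi)=\Big(\sum_j\frac{\theta_j(\Omega)}{2z_j}\,u_j,\ 0\Big)
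\]
on $\mathcal O$. Along its flow, $\dot I=\theta(\Omega)$. By \eqref{eq:normal}, the vector $(h_j/z_j)_j$ lies in the row space of $A$, so $Y$ is tangent to $\M$. The flow map $(\xi,t)\mapsto\exp(tY)\xi$, restricted to $\xi\in\M\cap\mathcal O$, then has rank at most $n-1$ everywhere. Its image has volume zero by Sard's theorem. The same holds for $\xi\in Z\cap\mathcal O$, since $\dim Z\leq n-2$.

The trajectory of almost every point of $\mathcal O$ therefore misses $\partial T$. As $T$ is the closure of its interior, continuity shows that $T\cap\mathcal O$ is invariant under the flow. If $I\in T_\Omega$ and $I'$ is in the same fiber, take $\theta^0=I'-I$. The flow carries $I$ to $I'$ in unit time without leaving $\mathcal O$, so $I'\in T_\Omega$.
\end{proof}

This leads to the main result, which answers Problem~\ref{pb:shallow}.

\begin{theorem}\label{thm:lower}
Let $m\geq m_0$, $n=m(2m+1)$ and $n^2\leq p<\infty$. Let $\psi$ satisfy Assumption~\ref{ass:tame}, and let $1\leq L\leq\frac12\log_2\ln\ln n$. There is $\gamma_0=\gamma_0(m,p,\psi,L)>0$ such that the following holds for $0<\gamma<\gamma_0$. If $V$ is a Lyapunov function on $\D$ for \eqref{eq:system} of the form \eqref{eq:net}, in particular a Taylor Lyapunov network, with depth $L$ and width
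\[
N\leq\exp\big((\ln n)^{1+2^{-L-5}}\big),
\]
then $\cov(V)\leq0.8^m$.
\end{theorem}

\begin{proof}
Otherwise there are $\gamma_\nu\to0$ and such functions $V_\nu$ with $\cov(V_\nu)>0.8^m$. Pad them to the largest width allowed. By Lemma~\ref{lem:K}, we can choose admissible levels $\rho_\nu$ so close to $1$ that $S_\nu=\{V_\nu<\rho_\nu\}\cap\D^\circ$ has volume at least $\frac12\,0.8^m\vol K$. The limit set $T$ of Proposition~\ref{prop:limit} satisfies the same bound.

By Proposition~\ref{prop:saturation} and Lemma~\ref{lem:volume}, $\vol T_\Omega\leq0.79^m\vol K_\Omega$ for every simple $\Omega$. Integrating over the matrices with entries in $(-1,1)$ gives $\vol T\leq0.79^m\vol K$. Since $\vol K>0$, the two bounds are incompatible for $m\geq m_0$.
\end{proof}

\section{A construction of logarithmic depth}
\label{sec:upper}

We now answer Problem~\ref{pb:deep}. Write $\mathcal Eg=\xi\cdot\nabla g$. If $g$ is invariant under $\pi_0$, its derivative along \eqref{eq:system} is $-\gamma\,\mathcal Eg$. We therefore look for an invariant function that increases along rays and whose sublevel set is close to $K$. Such a function is a Lyapunov function for all $\gamma$ at once.

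\begin{theorem}\label{thm:upper}
There is an absolute constant $c$ such that the following holds for $m\geq m_0$, $n^2\leq p<\infty$ and all sufficiently small $\gamma>0$. Some Taylor Lyapunov network $\hat V$ with activation $\tanh$, depth at most $c\ln n$ and width at most $n^c$ is a Lyapunov function on $\D$ for \eqref{eq:system} and has $\cov(\hat V)\geq1-1/m$.
\end{theorem}

\begin{proof}
\textit{A rational approximation of $\phi_i$:} Put $\alpha=n^{-2}$. The Bernstein polynomial of degree $d$ of the square root on $[0,2m]$ is nondecreasing and has error at most $\sqrt{2m}\,(4d)^{-1/4}$. After adding a constant, we obtain a nondecreasing polynomial $g$ of degree at most $d=n^{O(1)}$ with $\sqrt s\leq g(s)\leq\sqrt s+\alpha/m$ on $[0,2m]$. For $\xi\in\D$ with $\Omega$ simple, the function $\Phi_i=\sum_jg(a_{ij}^2I_j)$ satisfies
\[
\phi_i\leq\Phi_i\leq\phi_i+\alpha,\qquad\mathcal E\Phi_i\geq0 .
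\]
Define the Hankel matrices
\[
H=\big(\tfrac12\tr(\Omega^\top\Omega)^{l+l'}\big)_{0\leq l,l'<m},\qquad H_y=\big(y^\top(\Omega^\top\Omega)^{l+l'}y\big)_{0\leq l,l'<m}.
\]
With the Vandermonde matrix $U=(\lambda_j^{2l})_{j,l}$, we have $H=U^\top U$ and $H_y=U^\top\diag(\|\Pi_jy\|^2)U$. Hence $\Phi_i=\tr g(H^{-1}H_xH^{-1}H_{e_i})$. The polynomial $\Delta=(\det H)^{2d}$ is positive at simple matrices and homogeneous of even degree $D=4dm(m-1)$. Replacing inverses by adjugates shows that $\Delta\Phi_i$ is a polynomial.

\textit{Polynomial constraints:} For $\eta>0$, let $\mathcal B$ be the family of polynomials
\[
\beta_i=\Delta\,(\Phi_i-\tau)+2\eta\,(\|x\|/\tau)^D-\eta,\qquad\beta_{ij}=\Omega_{ij}^2-\tau^2 .
\]
They are invariant under $\pi_0$. The following inequalities hold for simple $\Omega$ and extend to $\D$ by continuity:
\begin{equation}\label{eq:euler}
\mathcal E\beta_i\geq D(\beta_i+\eta),\qquad\mathcal E\beta_{ij}\geq0,\qquad\Delta\Phi_i\geq\Delta|x_i| .
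\end{equation}
Each point of $\partial\D$ has a coordinate of modulus at least $\tau$, so some $\beta\in\mathcal B$ is nonnegative there. At each point of $(\tau-\alpha)K$, all $\beta\in\mathcal B$ are negative once $\eta$ is small. We fix $\eta$ so that they are all negative on more than a fraction $1-\alpha$ of this set.

\textit{An invariant Lyapunov function:} For $M>0$, put
\[
V(\xi)=\frac{\|\xi\|^2}{2n}+\|\xi\|^4s(\xi),\qquad s=\sum_{\beta\in\mathcal B}\big(1+\tanh(M\beta)\big).
\]
On $\partial\D$ we have $\|\xi\|\geq1$ and $s\geq1$, so $V\geq1+1/(2n)$. By \eqref{eq:euler}, a term $M\tanh'(M\beta)\,\mathcal E\beta$ of $\mathcal Es$ can be negative only where $\beta<-\eta$. There, $M\tanh'(M\beta)\leq4Me^{-2M\eta}$. For large $M$, it follows that $\mathcal EV\geq\|\xi\|^2/(2n)$ on $\D$, and so $\dot V\leq-\gamma\|\xi\|^2/(2n)$.

The first term of $V$ is at most $1/2$ on $\D$, and $s\to0$ as $M\to\infty$ wherever all $\beta$ are negative. Since $1-\tau\leq n^{-2}\ln n$, we can fix $M$ so that also
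\[
\frac{\vol(\{V<1\}\cap\D^\circ)}{\vol K}\geq(1-\alpha)(\tau-\alpha)^n\geq1-\frac{2+\ln n}{n}>1-\frac1{2m}.
\]

\textit{Realization by a network:} Determinants have division-free arithmetic circuits of polynomial size \citep{berkowitz}. Each $\beta\in\mathcal B$ therefore has degree and circuit size $n^{O(1)}$. By \citet{vsbr}, any such polynomial has a circuit of size $n^{O(1)}$ with $O(\ln n)$ alternating layers of linear combinations and products of two factors.

A product is a difference of two squares. As in \citet{lin}, squares and the identity cost a fixed number of neurons at any accuracy, because
\[
\frac{\tanh(1+\delta u)+\tanh(1-\delta u)-2\tanh1}{\delta^2\tanh''(1)}\to u^2,\qquad\frac{\tanh(\delta u)}{\delta}\to u
\]
in $C^1$ on compact sets as $\delta\to0$. Two further layers give $s$ and then the products $\xi_as$. These products are thus limits in $C^1(\D)$ of outputs of $\tanh$ perceptrons of one architecture, with depth $O(\ln n)$ and width $n^{O(1)}$.

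Substitute these approximations in $\|\xi\|^4s=\sum_{a,a'}(\xi_as)\,\xi_a\xi_{a'}^2$. We obtain Taylor Lyapunov networks $\hat V$, with $P$ equal to $1/n$ times the identity, such that
\[
|\hat V-V|\leq\delta'\|\xi\|^3,\qquad\|\nabla\hat V-\nabla V\|\leq\delta'\|\xi\|^2\qquad\text{on }\D,
\]
where $\delta'$ is as small as we wish. For given $\gamma$, the vector field is $O(\|\xi\|)$ on $\D$. A small $\delta'$ therefore preserves positive definiteness, strict decrease, the bound $\hat V\geq1$ on $\partial\D$, and the lower bound $(1-\frac1{2m})\vol K$ on the certified volume. Lemma~\ref{lem:K} then gives $\cov(\hat V)\geq1-1/m$ for small $\gamma$.
\end{proof}

\section{Conclusion and Perspectives}
\label{sec:conclusion}

At a fixed depth, the universality of Taylor Lyapunov networks cannot be strengthened to a coverage guarantee with a width polynomial in the dimension and uniform in the damping. This is so even for quadratic systems whose squared norm is a global Lyapunov function. For the weakly damped system \eqref{eq:system} in high dimension, the depth needed to reach coverage $1/2$ with $\tanh$ networks of polynomial width lies between $\frac12\log_2\ln\ln n$ and $O(\ln n)$.

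The result has three limitations, each of which suggests a further question. Firstly, it is asymptotic. The constant $m_0$ is very large, and we have no estimate of $\gamma_0$. In particular, we do not exclude a width polynomial in both $n$ and $1/\gamma$. Secondly, the lower bound is quasi-polynomial, and we do not know the true width at fixed depth. Thirdly, Theorem~\ref{thm:upper} is an existence statement with unrestricted weights, which depend on $\gamma$. Whether training finds a comparable network remains open.

\begin{thebibliography}{99}

\bibitem[Ahmadi and Jungers(2016)]{ahmadijungers}
Ahmadi, A.~A. and Jungers, R.~M. (2016). Lower bounds on complexity of Lyapunov functions for switched linear systems. \emph{Nonlinear Analysis: Hybrid Systems}, 21:118--129.

\bibitem[Ahmadi et~al.(2011)]{akp}
Ahmadi, A.~A., Krstic, M., and Parrilo, P.~A. (2011). A globally asymptotically stable polynomial vector field with no polynomial Lyapunov function. In \emph{CDC-ECC}, pages 7579--7580.

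\bibitem[Andrews and Forbes(2022)]{andrews}
Andrews, R. and Forbes, M.~A. (2022). Ideals, determinants, and straightening: Proving and using lower bounds for polynomial ideals. In \emph{STOC}.

\bibitem[Barreau and Bastianello(2024)]{barreau}
Barreau, M. and Bastianello, N. (2024). Learning maximal regions of attraction on compact sets using Taylor Lyapunov networks. arXiv:2408.17246, revised version.

\bibitem[Barvinok and Hartigan(2010)]{barvinok}
Barvinok, A. and Hartigan, J.~A. (2010). Maximum entropy Gaussian approximations for the number of integer points and volumes of polytopes. \emph{Advances in Applied Mathematics}, 45(2):252--289.

\bibitem[Berkowitz(1984)]{berkowitz}
Berkowitz, S.~J. (1984). On computing the determinant in small parallel time using a small number of processors. \emph{Information Processing Letters}, 18(3):147--150.

\bibitem[Chou et~al.(2019)]{chou}
Chou, C.-N., Kumar, M., and Solomon, N. (2019). Closure results for polynomial factorization. \emph{Theory of Computing}, 15(13):1--34.

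\bibitem[Eldan and Shamir(2016)]{eldan}
Eldan, R. and Shamir, O. (2016). The power of depth for feedforward neural networks. In \emph{COLT}.

\bibitem[Garg et~al.(2020)]{garg}
Garg, A., Ikenmeyer, C., Makam, V., Oliveira, R., Walter, M., and Wigderson, A. (2020). Search problems in algebraic complexity, GCT, and hardness of generators for invariant rings. In \emph{Computational Complexity Conference}.

\bibitem[Gr\"une(2021)]{grune}
Gr\"une, L. (2021). Computing Lyapunov functions using deep neural networks. \emph{Journal of Computational Dynamics}, 8(2):131--152.

\bibitem[Limaye et~al.(2021)]{lst}
Limaye, N., Srinivasan, S., and Tavenas, S. (2021). Superpolynomial lower bounds against low-depth algebraic circuits. In \emph{FOCS}.

\bibitem[Lin et~al.(2017)]{lin}
Lin, H.~W., Tegmark, M., and Rolnick, D. (2017). Why does deep and cheap learning work so well? \emph{Journal of Statistical Physics}, 168:1223--1247.

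\bibitem[Lion and Speissegger(2004)]{lion}
Lion, J.-M. and Speissegger, P. (2004). A geometric proof of the definability of Hausdorff limits. \emph{Selecta Mathematica}, 10:377--390.

\bibitem[Liu(2026)]{liu2026}
Liu, J. (2026). Universal approximation of maximal Lyapunov functions with anchored neural networks. arXiv:2608.17290.

\bibitem[Liu and Fitzsimmons(2026)]{liufitz}
Liu, J. and Fitzsimmons, M. (2026). A globally asymptotically stable planar homogeneous polynomial vector field with no polynomial Lyapunov function. arXiv:2607.16171.

\bibitem[Liu et~al.(2025)]{liu2025}
Liu, J., Meng, Y., Fitzsimmons, M., and Zhou, R. (2025). Physics-informed neural network Lyapunov functions: PDE characterization, learning, and verification. \emph{Automatica}, 175:112193.

\bibitem[Pila and Wilkie(2006)]{pilawilkie}
Pila, J. and Wilkie, A.~J. (2006). The rational points of a definable set. \emph{Duke Mathematical Journal}, 133(3):591--616.

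\bibitem[Potter(1950)]{potter}
Potter, H.~S.~A. (1950). On the latent roots of quasi-commutative matrices. \emph{American Mathematical Monthly}, 57:321--322.

\bibitem[Ren et~al.(2026)]{ren}
Ren, Y., Wang, Z., and Lee, J.~D. (2026). Algorithmic separation between constant-depth and logarithmic-depth neural networks. arXiv:2607.25200.

\bibitem[Safran(2026)]{safran}
Safran, I. (2026). Every layer counts: An exponential $L_2$ depth hierarchy for ReLU networks. arXiv:2608.23877.

\bibitem[Speissegger(1999)]{speissegger}
Speissegger, P. (1999). The Pfaffian closure of an o-minimal structure. \emph{Journal f\"ur die reine und angewandte Mathematik}, 508:189--211.

\bibitem[Sperl et~al.(2025)]{sperl}
Sperl, M., Mysliwitz, J., and Gr\"une, L. (2025). On the existence and neural network representation of separable control Lyapunov functions. \emph{Automatica}, 182:112517.

\bibitem[Telgarsky(2016)]{telgarsky}
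Telgarsky, M. (2016). Benefits of depth in neural networks. In \emph{COLT}.

\bibitem[Valiant et~al.(1983)]{vsbr}
Valiant, L.~G., Skyum, S., Berkowitz, S., and Rackoff, C. (1983). Fast parallel computation of polynomials using few processors. \emph{SIAM Journal on Computing}, 12(4):641--644.

\bibitem[van~den Dries(1998)]{vdd}
van~den Dries, L. (1998). \emph{Tame Topology and O-minimal Structures}. Cambridge University Press.

\bibitem[Vardi and Shamir(2020)]{vardi}
Vardi, G. and Shamir, O. (2020). Neural networks with small weights and depth-separation barriers. arXiv:2006.00625.

\bibitem[Zhao et~al.(2026)]{zhao}
Zhao, Y., Zhao, T., and Gan, T. (2026). Limits of polynomial converse Lyapunov theory: Global nonexistence and exponential degree complexity. arXiv:2612.03890.

\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:volume}}
\label{app:volume}

We enclose each fiber in a simplex, show that this simplex is much smaller than $K_\Omega$, and then count the simplices. The comparison of a fiber with independent exponential variables follows the maximum entropy method of \citet{barvinok}. All asymptotic terms below are uniform in $\Omega$ and in $k\leq\ln m$.

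Since $|x_i|\leq\phi_i\leq\|x\|$, the set $K_\Omega$ contains the positive vectors with $\sum_jI_j\leq1$ and is contained in $\{\sum_jI_j\leq2m\}$. In particular, $\vol K_\Omega\geq1/m!$. For a positive vector $u$, define the simplex
\[
\mathcal S_u=\{I\in(0,\infty)^m\mid u\cdot I\leq m\},\qquad\vol\mathcal S_u=\frac{m^m}{m!\,\prod_ju_j}.
\]

\textit{One fiber:} Let $\mathcal F\subseteq K_\Omega$ be a fiber, and let $\bar I$ maximize $\prod_jI_j$ on $\mathcal F$. By Lagrange's rule, $u=(1/\bar I_j)_j$ lies in the row space of $A$. Hence $u\cdot I=u\cdot\bar I=m$ on $\mathcal F$, so $\mathcal F\subseteq\mathcal S_u$. Moreover, $\vol\mathcal S_u\leq e^m\prod_j\bar I_j$.

Let $J$ be the set of indices $j$ such that $I_j\leq\sqrt m\,\bar I_j$ on all of $\mathcal F$. The point $\bar I$ is a convex combination of vertices of the polytope $\bar{\mathcal F}$, and each vertex has at most $k$ nonzero entries. Therefore
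\[
|J|=\sum_{j\in J}u_j\bar I_j\leq k\sqrt m .
\]
Put $c_{ij}=a_{ij}\bar I_j^{1/2}$. Since $\bar I\in K_\Omega$, we have $\sum_jc_{ij}\leq1$. For $j\notin J$, some point of $\mathcal F\subseteq K_\Omega$ has $I_j>\sqrt m\,\bar I_j$, so $c_{ij}\leq m^{-1/4}$. Thus $\sum_{j\notin J}c_{ij}^2\leq m^{-1/4}$ for every $i$.

\textit{Comparison with $K_\Omega$:} Since $1.27<4/\pi$, we can fix an absolute $\delta\in(0,1)$ with $\sqrt{1.27}\,(\sqrt\pi/2+\delta)+\delta\leq1$. Let $s_j$, $j\notin J$, be independent standard exponential variables. Each $\sqrt{s_j}$ has mean $\sqrt\pi/2$ and is distributed as the norm of a standard planar Gaussian vector divided by $\sqrt2$. Gaussian concentration for Lipschitz functions gives
\[
\mathbb P\Big(\sum_{j\notin J}c_{ij}\sqrt{s_j}>\frac{\sqrt\pi}2+\delta\Big)\leq\exp(-\delta^2m^{1/4}).
\]
By a union bound and Chebyshev's inequality, for large $m$ the following event has probability at least $1/2$: all $2m$ of these sums are at most $\sqrt\pi/2+\delta$, and $\sum_{j\notin J}s_j\geq m-m^{2/3}$. The density $\exp(-\sum_js_j)$ is at most $\exp(m^{2/3}-m)$ on this event. Its volume is therefore at least $\frac12\exp(m-m^{2/3})$.

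For $s$ in this event, take $I_j=1.27\,\bar I_js_j$ for $j\notin J$, and any $I_j\in(0,\delta^2\bar I_j)$ for $j\in J$. By the choice of $\delta$, the point $I$ lies in $K_\Omega$. Hence
\[
\vol K_\Omega\geq\tfrac12e^{m-m^{2/3}}\,1.27^{\,m-|J|}\,\delta^{2|J|}\prod_j\bar I_j ,
\]
and consequently
\begin{equation}\label{eq:simplex}
\vol\mathcal S_u\leq e^{o(m)}\,1.27^{-m}\vol K_\Omega .
\end{equation}

\textit{All fibers:} Every vector $u$ obtained in this way has $u_j\geq1/(2m)$. Round each $u_j$ down to the grid $\{(1+1/m)^l/(2m)\mid0\leq l\leq m^4\}$, and call the result $u'$. Then $\mathcal S_u\subseteq\mathcal S_{u'}$. If no entry of $u'$ is the top grid value, then $\vol\mathcal S_{u'}\leq e\vol\mathcal S_u$. Otherwise one entry is at least $2^{m^3}/(2m)$, and $\vol\mathcal S_{u'}\leq(2m^2)^m2^{-m^3}\vol K_\Omega$. In both cases $\mathcal S_{u'}$ satisfies a bound of the form \eqref{eq:simplex}.

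The vector $u'$ is determined by the signs of $m(m^4+1)$ affine functions of $u$, and $u$ lies in the $k$-dimensional row space of $A$. Such functions have $m^{O(k)}=e^{o(m)}$ sign patterns. A $k$-saturated subset of $K_\Omega$ is thus covered by $e^{o(m)}$ simplices $\mathcal S_{u'}$, and its volume is at most $e^{o(m)}1.27^{-m}\vol K_\Omega$. Since $1/1.27<0.79$, the lemma follows. \hfill$\square$

\end{document}
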